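# Using Value-Added in Nonparametric Regressions: Three Instrument Values Suffice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regressions of long-run outcomes on teacher value added (VA) usually assume that a unit of VA is worth the same at every level of quality. This assumption is hard to drop. VA drifts, and the shocks to a class's test scores and later outcomes are dependent, with an unknown joint distribution. I show that if these shocks are additive and independent of VA, the leave-year-out design identifies the entire response curve. An instrument with three values is enough, with no completeness condition and no model of drift. An instrument with two values is not. A curved response also identifies the distribution of VA, which a linear response does not, and it allows for normally distributed persistent sorting. I give a closed-form nonparametric estimator and, for polynomial responses, root-$J$ inference from $J$ teachers.

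## 1 Introduction

Much of the evidence on the long-run value of teachers comes from regressing students' adult outcomes on teacher value added (Chetty et al., 2014b). Deeb (2021) gives these regressions an instrumental variables foundation, in which a teacher's class scores in other years instrument for her score in the current year. That analysis is linear, and it mentions nonlinear models without developing them. Yet many of the policies at stake concern the tails. The gain from replacing the worst teachers depends on how bad they are and on what quality is worth at the bottom of the distribution. The linear coefficient reveals neither.

Three features of the data stand in the way. VA drifts, so other years are not repeated measurements of the same quantity. The same students supply the test scores and the outcomes, so the measurement error and the outcome error are dependent. Both errors contain classroom shocks, so their distribution cannot be learned from variation within a class. In this paper, I show that the response curve is nonetheless identified.

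The main idea is to study the linear residual $Y-\theta R$ at every trial slope $\theta$, where $Y$ is the class outcome and $R$ is the class score. In a ratio of characteristic functions of this residual across instrument values, the shocks cancel. At high frequencies, the ratio is governed by the teachers whose marginal effect equals $\theta$. Its first correction term contains two unknowns: the curvature of the response and the slope of the log density of VA. Three instrument values give two ratios, which is what is needed.

The findings are the following. First, a three-valued instrument identifies any smooth response curve that has finitely many inflection points and does not repeat itself (Theorem 1). It also identifies the distributions of VA and of the shocks. The theorem applies to any errors-in-variables regression with additive errors that are independent of the regressor and the instrument.

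Second, the number three is sharp. With two types of teachers, different increasing and concave curves can generate the same panel of any length, even when the type is observed (Result 1).

Third, curvature can replace the assumption that shocks are uncorrelated across years. Among increasing curves that flatten out, identification survives a normal sorting component with arbitrary persistence, and the forecast bias of VA is itself identified (Theorem 2).

Fourth, the argument yields a closed-form estimator with a rate of convergence (Theorem 3). For polynomial curves, two 2SLS regressions give asymptotically normal estimators of the curve and of the variance of VA (Result 2).

This paper relates to two literatures. The first studies regressions on VA. Deeb (2021) and Xie (2025) treat linear models. Chen et al. (2025) find slow minimax rates for nonlinear transformations of VA, with normal errors that have known variance and are independent of the outcome. Huang (2026) allows nonlinear moments and correlated errors when the number of periods grows. Here two years suffice, and the error distribution is unknown.

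The second literature studies nonlinear measurement error. Hu and Schennach (2008) require completeness, which rules out a finite-valued instrument for a continuous regressor. They also require the error to be uninformative about the outcome. Schennach and Hu (2013) need no instrument, but their two errors are independent. De Nadai and Lewbel (2016), extending Schennach (2007), allow correlated errors. They need a continuous instrument and a first stage with an additive independent disturbance. Evdokimov and Zeleneev (2024) use discrete instruments, but their identification is approximate, for small errors that are uninformative about the outcome. Some of these papers let the errors depend on the regressor, which I do not.

The closest results are those of Gassiat et al. (2022) and Hälvä et al. (2021), who remove unknown noise using dependence between blocks of a signal. Hälvä et al. require light tails, no common complex zero of the conditional Laplace transforms, and no normal factor in the signal. The last condition excludes normally distributed VA. I need none of the three, and use instead the fact that the signal lies on a curve. Cancelling a common unknown factor across channels is a standard device in blind deconvolution (Xu et al., 1995), and the stationary phase formula is classical. What is new is that together they determine the curve.

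Section 2 gives the results on the response curve. Section 3 turns to the distribution of VA, and Section 4 concludes. Proofs are in the appendices.

## 2 Using Value Added as a Nonlinear Explanatory Variable

### 2.1 Setup

There are $J$ teachers, each observed for $T\ge2$ years. Let $R_{jt}$ and $Y_{jt}$ be the mean test score and the mean long-run outcome of teacher $j$'s class in year $t$. Covariates have been removed as in Deeb (2021), and I treat their coefficients as known until Section 2.4.2. The model is

$$R_{jt}=\mu_{jt}+\epsilon_{jt},\qquad Y_{jt}=g(\mu_{jt})+\eta_{jt},\tag{1}$$

where $\mu_{jt}$ is VA and $g$ is the response curve. Deeb's model is the case $g(x)=\kappa x$.

Fix a year and drop the subscripts. Write $Z=(R,Y)$ and $e=(\epsilon,\eta)$. Let $W$ be an instrument, such as the teacher's scores in other years. The researcher chooses two integrable functions $\psi_1,\psi_2$ of $W$. Natural choices are the leave-year-out VA measure and its square, or indicators for two of its terciles. Let $f$ be the density of $\mu$, and define the vectors

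$$\psi=(1,\psi_1(W),\psi_2(W)),\qquad h(x)=\mathbb E[\psi\mid\mu=x],\qquad F(x)=f(x)h(x),$$

whose coordinates are numbered $0,1,2$.

A *structure* consists of $g$ and the joint distribution of $(\mu,W,e)$. Two structures are *observationally equivalent* if they imply the same distribution of $(R,Y,W)$.

### 2.2 Identification

I impose three assumptions, together with the smoothness and integrability conditions of Assumption A.1 in Appendix A.

**Assumption 1.**
1. $e$ is independent of $(\mu,W)$, and $\mathbb E[e]=0$.
2. The characteristic function of $Z$ is nonzero on a dense subset of $\mathbb R^2$.

Point 1 holds if shocks are independent across years and independent of the path of VA. This is the setting of Deeb's analysis of optimal instruments, and it is stronger than the mean independence used for that paper's main results. The dependence between $\epsilon$ and $\eta$ is unrestricted, and so is the drift in VA. Point 2 holds whenever $Z$ has a finite moment generating function near zero.

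**Assumption 2.** The density $f$ is positive on an open interval $I$, possibly unbounded, and zero elsewhere. On $I$, the function $g$ is either affine or *curved*. Curved means:
1. $g''$ has finitely many zeros.
2. There is no $a\neq0$ such that $g'(x+a)=g'(x)$ for all $x$ in some open interval.

Point 2 says that no arc of the graph is a translate of another. It follows from point 1 if $g$ is concave, convex or S-shaped, or if $g$ is analytic and $I=\mathbb R$. Monotonicity is not required.

**Assumption 3.** The functions $1,h_1,h_2$ are linearly independent on every open subinterval of $I$.

This is the relevance condition. For a three-valued instrument, it says that the three conditional densities of VA are not linearly dependent on any interval. If $\mu$ and the leave-year-out measure are jointly normal with correlation in $(0,1)$, it holds for both choices of $\psi$ above.

If $h$ is analytic, the condition can be checked in the data. A linear dependence on one interval would then extend to all of $I$. It is therefore enough that the $3\times3$ table of terciles of $R$ against the values of the instrument be nonsingular.

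**Theorem 1.** *If two observationally equivalent structures satisfy Assumptions 1, 2, 3 and A.1, then one of the following holds.*
1. *Both response curves are affine, with the same slope and intercept.*
2. *Both are curved, and the structures are identical. They have the same $g$, the same distribution of $(\mu,W)$, and the same distribution of $(\epsilon,\eta)$.*

To see where the result comes from, let $\chi$ be the characteristic function of $e$. For $\xi\in\mathbb R^2$, Assumption 1 gives

$$M(\xi):=\mathbb E\big[\psi\,e^{i\xi\cdot Z}\big]=\chi(\xi)\Phi(\xi),\qquad \Phi(\xi):=\int_I e^{i\xi\cdot(x,g(x))}F(x)\,dx.\tag{2}$$

The observable ratio

$$\rho(\theta,b)=\frac{\mathbb E\big[(\psi_1(W),\psi_2(W))\,e^{ib(Y-\theta R)}\big]}{\mathbb E\big[e^{ib(Y-\theta R)}\big]}$$

therefore does not depend on the shocks.

For curved $g$, call a slope $\theta$ *regular* if it is neither the value of $g'$ at a zero of $g''$ nor a limit of $g'$ at an end of $I$. All but finitely many slopes are regular. Suppose that a regular $\theta$ is attained at a single point $x(\theta)$. Let $k(\theta)$, $\ell(\theta)$ and $H(\theta)$ be the values at that point of $g''$, $f'/f$ and $(h_1,h_2)$. Appendix B shows that, as $b\to\infty$,

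$$\rho(\theta,b)=H(\theta)+\frac ib\Big(\tfrac12k(\theta)H''(\theta)+\ell(\theta)H'(\theta)\Big)+O(b^{-2}).\tag{3}$$

The first term reveals $H$. The second gives two linear equations for $k$ and $\ell$. Knowing $g''$ as a function of $g'$ determines the graph up to translation, and $\mathbb E[e]=0$ fixes the translation. The proof must also separate points that share a slope and join the resulting arcs.

The next result shows that the main restrictions cannot be removed.

**Result 1.**
1. *For any $n$ and $T$, there are $n$ stationary panels that have different increasing, strictly concave response curves but the same joint distribution of $(R_t,Y_t)_{t\le T}$ and a binary teacher type $S$. Each satisfies Assumptions 1, 2 and A.1, whether $W$ is $S$ or the other years' data. In each, $\mathbb E[S\mid\mu_t=x]=\mathbb E[R_s\mid\mu_t=x]$ is strictly increasing for $s\ne t$.*
2. *If $g$ is affine and $e$ is normal with nonsingular variance, then the distribution of $\mu$ is not identified under the assumptions of Theorem 1.*
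3. *Theorem 1 is false without point 2 of Assumption 2.*

By point 1, an instrument that is valid and strong for the linear model can fail to identify a nonlinear one. By point 2, it is curvature that separates teacher quality from classroom shocks. Along a straight line, a transitory change in VA looks exactly like a shock.

### 2.3 Identification in the Presence of Persistent Sorting

A central concern about VA is that students are sorted to teachers on unobservables (Rothstein, 2017). If some teachers receive better students year after year, then $\lambda=(\lambda_1,\lambda_2)=\operatorname{Cov}(e,W)$ is not zero. In the linear model, the instrumental variables estimand is then

$$\frac{\kappa\operatorname{Cov}(\mu,W)+\lambda_2}{\operatorname{Cov}(\mu,W)+\lambda_1}$$

instead of $\kappa$. To allow for this, I replace Assumption 1 with the following.

**Assumption 4.**
1. $W$ is scalar with finite variance, and $\psi=(1,W,W^2)$.
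2. $e=e^\circ+\zeta$ and $W=W^\circ+\zeta_W$, where $(\zeta,\zeta_W)$ is a centered normal vector with unrestricted covariance matrix.
3. $e^\circ$, $(\zeta,\zeta_W)$ and $(\mu,W^\circ)$ are mutually independent, and $\mathbb E[e^\circ]=0$.
4. Point 2 of Assumption 1 holds.

Here $\zeta$ is the sorting component of this year's shocks, and $\zeta_W$ is the sorting component of the leave-year-out measure. The transitory shock $e^\circ$ still has an unknown distribution. Let $\Sigma$ denote the interior of $g'(I)$, the range of marginal effects.

**Theorem 2.** *Suppose two observationally equivalent structures satisfy Assumptions 2, 3, 4 and A.1. If both are curved and their ranges $\Sigma$ overlap, then they have the same $g$, the same $f$, the same distribution of $e$, and the same $\lambda$.*

Overlap is automatic among increasing curves with $\inf g'=0$. This class includes every increasing curved response on $\mathbb R$ with a floor or a ceiling. Within it, the forecast bias $\lambda_1/\operatorname{Var}(W)$ of Chetty et al. (2014a) is identified without a teacher-switching design.

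### 2.4 Estimation and Inference

I now let teachers be i.i.d., with $J\to\infty$ and $T$ and class size fixed.

#### 2.4.1 A Closed-Form Nonparametric Estimator

Let $\widehat\rho$ be the sample analogue of $\rho$. Choose a frequency $b$. Let $\widehat H^{(1)}$ and $\widehat H^{(2)}$ be the first and second central difference quotients of $\operatorname{Re}\widehat\rho(\cdot,b)$, with step $b^{-1/2}$. Following (3), define $(\widehat k,\widehat\ell)$ as the solution of the two linear equations

$$b\operatorname{Im}\widehat\rho(\theta,b)=\tfrac12\widehat k(\theta)\widehat H^{(2)}(\theta)+\widehat\ell(\theta)\widehat H^{(1)}(\theta).\tag{4}$$

**Theorem 3.** *Suppose Assumptions 1, 2 and A.1 hold, $g$ is curved, $\psi$ is bounded and $\mathbb E|R|<\infty$. Let $\Theta$ be a compact interval of regular slopes. Suppose each is attained at exactly one point, at which $h_1'h_2''\ne h_2'h_1''$. Let $\underline\chi(b)$ be the infimum of $|\chi(-b\theta,b)|$ over $\theta$ within distance one of $\Theta$. If*

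$$a_J:=\frac1b+\frac{b^{3/2}}{\underline\chi(b)}\sqrt{\frac{\log J}{J}}\to0,$$

*then $\sup_\Theta\big(|\widehat k-k|+|\widehat\ell-\ell|\big)=O_P(a_J)$.*

If $|\chi(\xi)|\ge c(1+|\xi|)^{-r}$, the choice $b=(J/\log J)^{1/(2r+5)}$ gives the polynomial rate $(\log J/J)^{1/(2r+5)}$. For normal shocks, taking $b$ to be a small multiple of $\sqrt{\log J}$ gives $(\log J)^{-1/2}$. I do not claim that these rates are optimal.

Along the curve, $dx=d\theta/k$, $dg=\theta\,d\theta/k$ and $d\log f=\ell\,d\theta/k$. Integration therefore recovers the curve and the log density on this arc at the same rate, measured relative to a reference point on the arc.

#### 2.4.2 Inference for Polynomial Response Curves

Let $g$ be a polynomial of degree exactly $d\ge2$. Let $Q$ be a vector of functions of $W$ that includes a constant. Consider the following steps.

1. Regress $Y$ on $1,R,\dots,R^d$ by 2SLS with instruments $Q$. Call the fitted polynomial $P$.
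2. Regress $R\,(P(R)-Y)$ on $1,R,\dots,R^{d-1}$ in the same way. Call the fitted polynomial $N$.
3. Find $c_2,\dots,c_d$ by matching coefficients in
$$N(x)=\text{constant}+\sum_{m=2}^d\frac{c_m}{(m-1)!}P^{(m-1)}(x).\tag{5}$$

The use of moments of $RY$ goes back to Hausman et al. (1991). Unlike their instrumental variables estimator, this one needs no model of the first stage.

**Result 2.** *Suppose point 1 of Assumption 1 holds, all variables have finite moments of every order, $\mathbb E[QQ^\top]$ is invertible, and $\mathbb E[Q\,(1,R,\dots,R^d)]$ has rank $d+1$. In the population, $c_2,\dots,c_d$ are the cumulants of $\epsilon$, and*

$$g(x)=\sum_{m=0}^d\frac{\mathbb E[\epsilon^m]}{m!}P^{(m)}(x),\qquad \operatorname{Var}(\mu)=\operatorname{Var}(R)-c_2.$$

*The sample analogues are $\sqrt J$-consistent and asymptotically normal, and their delta-method variance estimator is consistent. This remains true when the covariate coefficients are consistently estimated by within-teacher least squares, provided $Q$ is polynomial in the residualized scores and that step is included in the delta method.*

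The last proviso is Deeb's correction, applied to the nonlinear model. Step 3 divides by the leading coefficient of $g$, so the normal approximation can be poor when that coefficient is near zero.

## 3 Recovering the Distribution of Value Added

When each teacher has one class a year, the autocovariances of scores reveal those of VA at every lag except zero. For this reason, Chetty et al. (2014a) bound or extrapolate the variance of VA in elementary schools. With a curved response, that variance is identified. Let $D_j$ be a vector of observed teacher characteristics.

**Corollary 1.** *Suppose the assumptions of Theorem 1 hold in every year with a curved response. Suppose also that $e_{j1},\dots,e_{jT}$ and $(\mu_{j1},\dots,\mu_{jT},D_j)$ are mutually independent. Then the joint distribution of $(\mu_{j1},\dots,\mu_{jT},D_j)$ is identified.*

VA can thus serve as the dependent variable in quantile and variance regressions on $D_j$. The gain from replacing the bottom five percent of teachers with random draws is also identified. It equals $\mathbb E[g(\mu)]-\mathbb E[g(\mu)\mid\mu\le q_{0.05}]$ per affected student, where $q_{0.05}$ is the fifth percentile of VA.

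## 4 Conclusion

The leave-year-out design contains more information than the linear regression uses. With additive shocks that are independent of quality, three instrument values identify the response curve. If the response is curved, they also separate teacher quality from classroom shocks. Two values do not suffice in general. Optimal rates, finite-sample performance, and shocks whose distribution varies with teacher quality remain open.

## References

Chen, J., Gu, J., and Kwon, S. (2025). Empirical Bayes shrinkage (mostly) does not correct the measurement error in regression. arXiv:2503.19095.

Chetty, R., Friedman, J. N., and Rockoff, J. E. (2014a, 2014b). Measuring the impacts of teachers I and II. *American Economic Review*, 104(9):2593–2632 and 2633–2679.

De Nadai, M. and Lewbel, A. (2016). Nonparametric errors in variables models with measurement errors on both sides of the equation. *Journal of Econometrics*, 191(1):19–32.

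Deeb, A. (2021). A framework for using value-added in regressions. arXiv:2109.01741.

Evdokimov, K. S. and Zeleneev, A. (2024). Nonparametric identification and estimation with non-classical errors-in-variables. arXiv:2403.11309.

Gassiat, É., Le Corff, S., and Lehéricy, L. (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. *Annals of Statistics*, 50(1):303–323.

Hälvä, H., Le Corff, S., Lehéricy, L., So, J., Zhu, Y., Gassiat, É., and Hyvärinen, A. (2021). Disentangling identifiable features from noisy data with structured nonlinear ICA. arXiv:2106.09620.

Hausman, J. A., Newey, W. K., Ichimura, H., and Powell, J. L. (1991). Identification and estimation of polynomial errors-in-variables models. *Journal of Econometrics*, 50(3):273–295.

Hörmander, L. (1990). *The Analysis of Linear Partial Differential Operators I*, second edition. Springer.

Hu, Y. and Schennach, S. M. (2008). Instrumental variable treatment of nonclassical measurement error models. *Econometrica*, 76(1):195–216.

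Huang, J. (2026). Fixed effects as generated regressors. arXiv:2602.08899.

Rothstein, J. (2017). Measuring the impacts of teachers: Comment. *American Economic Review*, 107(6):1656–1684.

Schennach, S. M. (2007). Instrumental variable estimation of nonlinear errors-in-variables models. *Econometrica*, 75(1):201–239.

Schennach, S. M. and Hu, Y. (2013). Nonparametric identification and semiparametric estimation of classical measurement error models without side information. *Journal of the American Statistical Association*, 108(501):177–186.

Xie, T. (2025). Automatic inference for value-added regressions. Working paper.

Xu, G., Liu, H., Tong, L., and Kailath, T. (1995). A least-squares approach to blind channel identification. *IEEE Transactions on Signal Processing*, 43(12):2982–2993.

## A Regularity Conditions

**Assumption A.1.** The functions $g$ and $F$ are infinitely differentiable on $I$. For $n=0,\dots,3$, the function

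$$|F^{(n)}|\,\big(1+|g''|+|g'''|+|g''''|\big)^3$$

is integrable on $I$ and tends to zero at both ends of $I$.

This holds in the jointly normal example of Section 2.2 when the derivatives of $g$ grow at most exponentially. It also permits polynomial tails for $\mu$.

## B Preliminary Lemmas

A *branch* on an open interval $\Theta$ is a pair of smooth functions $u:\Theta\to\mathbb R$ and $A:\Theta\to\mathbb R^3$, with $u''$ nowhere zero. I call $u$ the *intercept* and $A$ the *amplitude*. Set

$$k=-1/u'',\qquad w=|k|^{-1/2}e^{i\pi\operatorname{sgn}(k)/4},\qquad q=\frac{k'^2}{12k}-\frac{k''}8.$$

The *transform* of a finite family of branches is

$$\Lambda(\theta,b)=\sum_l e^{ibu_l}\,w_l\Big[A_l+\frac ib\Big(\tfrac12k_lA_l''+q_lA_l\Big)\Big].$$

Two branches with the same intercept function can be merged by adding their amplitudes, without changing $\Lambda$. A family is *ordered* if its intercepts are pairwise different at every $\theta$. Its *top* branch is then the one with the largest intercept.

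Let $g$ be curved, and let $\Theta\subset\Sigma$ be an open interval of regular slopes. The zeros of $g''$ cut $I$ into finitely many pieces on which $g'$ is strictly monotone. The image of each piece either contains $\Theta$ or is disjoint from it. The solutions of $g'(x)=\theta$ are therefore smooth functions $x_1(\theta)<\dots<x_n(\theta)$ on $\Theta$. The *branches of $g$* are

$$u_l(\theta)=g(x_l(\theta))-\theta x_l(\theta),\qquad A_l(\theta)=F(x_l(\theta)).$$

They satisfy $u_l'=-x_l$ and $k_l=g''(x_l)$. For $l\neq m$, the difference $u_l-u_m$ is strictly monotone, so the family is ordered away from finitely many slopes.

**Lemma B.1.** *Let Assumptions 2 and A.1 hold with $g$ curved, and let $\Lambda$ be the transform of its branches. Locally uniformly in $\theta\in\Theta$, as $b\to\infty$,*

$$\sqrt{b/2\pi}\;\Phi(-b\theta,b)=\Lambda(\theta,b)+O(b^{-2}).$$

*Proof.* Let $\varphi(x)=g(x)-\theta x$. Use smooth cutoffs to split $F$ into pieces compactly supported near each $x_l$ and a remainder $V$ that vanishes near all of them. The same cutoffs serve for all nearby $\theta$.

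Because $\theta$ is regular, $|\varphi'|$ is bounded away from zero on the support of $V$. Let $LV=-(V/\varphi')'$. Three integrations by parts give

$$\int e^{ib\varphi}V=(ib)^{-3}\int e^{ib\varphi}L^3V=O(b^{-3}).$$

Assumption A.1 makes the boundary terms vanish and the integrands integrable.

For a piece $a$ supported near $x_l$, the stationary phase formula (Hörmander, 1990, Theorem 7.7.5) states that

$$\int e^{ib\varphi}a=\sqrt{\frac{2\pi}b}\,e^{ibu_l}w_l\Big[a+\frac ib\Big(\frac{a''}{2g''}-\frac{g'''a'}{2g''^2}+\Big(\frac{5g'''^2}{24g''^3}-\frac{g''''}{8g''^2}\Big)a\Big)+O(b^{-2})\Big].$$

The functions are evaluated at $x_l$, and the remainder is locally uniform in $\theta$. Near $x_l$ we have $a=F$. Since $d/dx=k\,d/d\theta$,

$$F'=kA',\qquad F''=k^2A''+kk'A',\qquad g'''=kk',\qquad g''''=k(k'^2+kk'').$$

Substitution turns the coefficient of $i/b$ into $\frac12kA''+qA$. **Q.E.D.**

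With a single branch, $A=A_0\,(1,H)$ and $kA_0'/A_0=\ell$. Dividing the last two coordinates of $\Lambda$ by the first gives (3).

Below, $\times$ is the cross product, extended bilinearly to $\mathbb C^3$. I also use the following fact. If a finite sum $\sum_m c_me^{ibv_m}$ with distinct real $v_m$ tends to zero as $b\to\infty$, then every $c_m$ is zero. To see this, multiply by $e^{-ibv_m}$ and average over a long interval.

**Lemma B.2.** *Let two ordered families on $\Theta$ have transforms $\Lambda,\Lambda^*$ and top branches $(u,A),(v,B)$. Suppose that $\det(A,A',A'')$ and $B$ never vanish, and that $\Lambda\times\Lambda^*=O(b^{-2})$ for each $\theta$. Then $v''=u''$, and $B=cA$ for a constant $c\ne0$.*

*Proof.* Fix $\theta$ and write

$$\Lambda\times\Lambda^*=P_0(b)+\frac ibP_1(b)+O(b^{-2}),$$

where $P_0$ and $P_1$ are finite exponential sums. The fact above gives first $P_0\equiv0$ and then $P_1\equiv0$.

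The frequency $u+v$ arises only from the two top branches. Its coefficient in $P_0$ gives $A\times B=0$. Hence $B=cA$ for a smooth function $c$ without zeros. Let $k=-1/u''$ and $k^*=-1/v''$. In the coefficient of $P_1$, the terms involving $q$ are multiples of $A\times B$ and vanish. What remains is

$$0=k^*A\times B''+kA''\times B=(k^*-k)\,c\,A\times A''+2k^*c'\,A\times A'.$$

The vectors $A\times A''$ and $A\times A'$ are linearly independent. Therefore $k^*=k$ and $c'=0$. **Q.E.D.**

From here on, a tilde marks the objects of a second structure.

**Lemma B.3.** *Let two curved structures satisfy Assumptions 2, 3 and A.1. Suppose that $\Sigma\cap\widetilde\Sigma\neq\emptyset$ and $\Phi\times\widetilde\Phi\equiv0$. Then there is $\tau\in\mathbb R^2$ such that $\widetilde I=I+\tau_1$ and, for all $x\in I$,*

$$\widetilde g(x+\tau_1)=g(x)+\tau_2,\qquad \widetilde F(x+\tau_1)=F(x).$$

*Proof.* Let $\Omega$ be the set of slopes in $\Sigma\cap\widetilde\Sigma$ that are regular for both structures. It is an open interval with finitely many points removed. By Lemma B.1, $\Lambda\times\widetilde\Lambda=O(b^{-2})$ on $\Omega$.

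*Step 1: the top branches match.* The function

$$\det(F,F',F'')=f^3\,(h_1'h_2''-h_2'h_1'')$$

cannot vanish on an interval. If it did, Assumption 3 would give a subinterval with $h_1'\neq0$. There $h_2'/h_1'$ would be constant, contradicting Assumption 3. Note also that $\det(A,A',A'')=k^{-3}\det(F,F',F'')$ on every branch of $g$.

Take any open interval $\Theta\subset\Omega$. Shrink it so that both families are ordered and this determinant is nonzero on the top branch $(u,A)$ of $g$. By Lemma B.2, the top branch of $\widetilde g$ is

$$(u+\tau_2-\tau_1\theta,\;cA)$$

for constants $\tau_1,\tau_2,c$. Both densities are positive, so $c>0$.

*Step 2: all branches match.* Let

$$\Delta=\widetilde\Lambda-c\,e^{ib(\tau_2-\tau_1\theta)}\Lambda.$$

Then $\Lambda\times\Delta=O(b^{-2})$. Moreover, $\Delta$ is the transform of the family consisting of the branches of $\widetilde g$ and the branches $(u_l+\tau_2-\tau_1\theta,\,-cA_l)$.

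Shrink $\Theta$ until any two of these intercepts either coincide or never meet, and merge those that coincide. Shrink again until each amplitude is either identically zero or never zero, and discard the zero ones. The two top branches cancel.

Suppose that some branch survives, and let $v$ be the largest surviving intercept. Lemma B.2 gives $v''=u''$. Now $v$ comes from a branch of $g$ or of $\widetilde g$ other than the top one, while both top intercepts have second derivative $u''$. One of the two curves therefore has two different branches whose intercepts have equal second derivatives. Their locations $x_l(\theta)$ and $x_m(\theta)$ then differ by a nonzero constant. This contradicts point 2 of Assumption 2.

So every branch cancels. Within one curve, intercepts are distinct and amplitudes are nonzero, so the cancellation pairs the branches of the two curves one to one. Translation preserves their left-to-right order. Hence, for all $l$,

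$$\widetilde x_l=x_l+\tau_1,\qquad \widetilde g(\widetilde x_l)=g(x_l)+\tau_2,\qquad \widetilde F(\widetilde x_l)=cF(x_l).\tag{6}$$

This holds on some subinterval of every interval in $\Omega$. On a connected component of $\Omega$, the smooth functions $\widetilde x_l-x_l$, $\widetilde g(\widetilde x_l)-g(x_l)$ and $\widetilde f(\widetilde x_l)/f(x_l)$ thus have zero derivative on a dense set. They are therefore constant. By continuity, (6) holds on the whole component with a single triple $(\tau_1,\tau_2,c)$.

*Step 3: the components fit together.* Let $\theta_0$ be a finite endpoint of a component. Let $C$ be the finite set of points of $I$ at which $g'-\theta_0$ changes sign. This set is nonempty exactly when $\theta_0\in\Sigma$.

For $x\in I$, count the branches with $x_l(\theta)\to x$ as $\theta\to\theta_0$ within the component. Since $g'$ is strictly monotone on each side of $x$, the count is one if $x\in C$. Otherwise it is zero or two.

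If $x_l\to x\in I$, then (6) gives $\widetilde x_l\to x+\tau_1$ and $\widetilde f(\widetilde x_l)\to cf(x)>0$. Because $\widetilde f$ tends to zero at the ends of $\widetilde I$, the point $x+\tau_1$ lies in $\widetilde I$. The same argument applies with the structures exchanged. The counts at $x$ and $x+\tau_1$ therefore agree, and

$$\widetilde C=C+\tau_1,\qquad \widetilde g(x+\tau_1)=g(x)+\tau_2,\qquad\widetilde f(x+\tau_1)=cf(x)\quad\text{for }x\in C.\tag{7}$$

If $\Sigma\ne\widetilde\Sigma$, some endpoint of their intersection lies in exactly one of them. At that slope exactly one of $C$ and $\widetilde C$ is empty, contradicting (7). So $\Sigma=\widetilde\Sigma$.

If $\theta_0$ separates two components, then $C$ is finite and nonempty, so (7) determines the triple uniquely. Adjacent components therefore share a triple, and so all components do.

The branches over $\Omega$ cover all but finitely many points of $I$ and of $\widetilde I$. By continuity, (6) extends to the whole intervals. Both densities integrate to one, so $c=1$. **Q.E.D.**

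## C Proofs

### C.1 Proof of Theorem 1

By (2), $\chi\Phi=\widetilde\chi\widetilde\Phi=M$. Hence $\chi\widetilde\chi\,\Phi\times\widetilde\Phi=M\times M=0$. By point 2 of Assumption 1, the functions $\chi$, $\widetilde\chi$ and $\Phi_0$ are all nonzero on a common dense set. Continuity gives $\Phi\times\widetilde\Phi\equiv0$. In particular,

$$\Phi_1\widetilde\Phi_0=\Phi_0\widetilde\Phi_1.\tag{8}$$

*Step 1: the slopes overlap.* Suppose that both curves are affine with different slopes, or that both are curved with $\Sigma\cap\widetilde\Sigma=\emptyset$. Then $x\mapsto g(x)+\widetilde g(s-x)$ is strictly monotone for every $s$. So the continuous map

$$(x,\widetilde x)\mapsto\big(x+\widetilde x,\;g(x)+\widetilde g(\widetilde x)\big)$$

is injective on $I\times\widetilde I$. Equation (8) says that this map sends the signed measure

$$\big(h_1(x)-\widetilde h_1(\widetilde x)\big)f(x)\widetilde f(\widetilde x)\,dx\,d\widetilde x$$

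to a measure with zero Fourier transform. By injectivity, the signed measure gives zero mass to every compact set. Then $h_1$ is constant, contradicting Assumption 3.

Two affine curves therefore have the same slope $\kappa$. Their common intercept is $\mathbb E[Y-\kappa R]$.

*Step 2: a curved structure cannot match an affine one.* Suppose that $g$ is curved and $\widetilde g$ is affine with slope $\kappa$. The function $G(x)=g(x)-\kappa x$ has finitely many critical points. Evaluating (8) at $\xi=(a-\kappa b,b)$ gives

$$\int_I e^{ibG(x)}e^{iax}\big[F_1(x)\widetilde\Phi_0(a,0)-F_0(x)\widetilde\Phi_1(a,0)\big]\,dx=0\qquad\text{for all }a,b.$$

Exclude the finitely many levels $y$ that are critical values of $G$ or limits of $G$ at an end of $I$. At the other levels in $G(I)$, define

$$P_{m,y}(a)=\sum_{x:\,G(x)=y}\frac{e^{iax}F_m(x)}{|G'(x)|},$$

which is continuous in $y$. A change of variables and uniqueness of the Fourier transform in $b$ give

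$$P_{1,y}(a)\widetilde\Phi_0(a,0)=P_{0,y}(a)\widetilde\Phi_1(a,0).$$

Since $\widetilde\Phi_0(a,0)\ne0$ near $a=0$, any two such levels satisfy $P_{1,y}P_{0,y'}=P_{0,y}P_{1,y'}$ near zero. By analyticity, this holds for all $a$.

Comparing the highest frequencies shows that $h_1$ takes the same value at the largest solutions of $G=y$ and $G=y'$. Every point of the rightmost interval on which $G$ is monotone is the largest solution at its own level. So $h_1$ is constant on that interval, contradicting Assumption 3.

*Step 3: two curved structures.* By Step 1, Lemma B.3 applies, and it gives $\widetilde\Phi=e^{i\xi\cdot\tau}\Phi$. Hence $\chi=e^{i\xi\cdot\tau}\widetilde\chi$ on a dense set, and so everywhere. Both shocks have mean zero, so $\tau=0$. Thus $g=\widetilde g$ and $\chi=\widetilde\chi$.

Finally, for any bounded measurable function $\omega$,

$$\mathbb E\big[\omega(W)e^{i\xi\cdot(\mu,g(\mu))}\big]=\mathbb E\big[\omega(W)e^{i\xi\cdot Z}\big]\big/\chi(\xi)$$

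on a dense set of $\xi$. This determines the distribution of $(\mu,W)$. **Q.E.D.**

### C.2 Proof of Result 1

*Point 1.* Take $n$ different values of $\sigma>0$. Let $X_\sigma$ have density $p_\sigma(x)\propto\exp(-\sqrt{\sigma^2+x^2})$, and set

$$G_\sigma(x)=\sqrt{\sigma^2+x^2}-\mathbb E\sqrt{\sigma^2+X_\sigma^2},\qquad g_\sigma(x)=x-G_\sigma(x).$$

Since $|G_\sigma'|<1$ and $G_\sigma''>0$, each $g_\sigma$ is increasing and strictly concave. The curves differ because $g_\sigma''(0)=-1/\sigma$. The vector $(X_\sigma,g_\sigma(X_\sigma))$ has mean zero. Let $\phi_\sigma$ be its characteristic function.

In panel $\sigma$, let $S=\pm1$ with equal probability. Given $S$, draw the $\mu_t$ independently from the density $p_\sigma(1+SG_\sigma')$. Draw the $e_t$ independently of everything else, with characteristic function $\prod_{\sigma'\ne\sigma}\phi_{\sigma'}$.

The derivative of $\exp\{i(a+b)x-(1+ib)G_\sigma(x)\}$ integrates to zero. Therefore

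$$\int e^{iax+ibg_\sigma(x)}G_\sigma'(x)p_\sigma(x)\,dx=\frac{i(a+b)}{1+ib}\,\phi_\sigma(a,b).$$

Given $S$, the pairs $(R_t,Y_t)$ are thus i.i.d. with characteristic function

$$\Big(1+S\,\frac{i(a+b)}{1+ib}\Big)\prod_{\sigma'}\phi_{\sigma'}(a,b),$$

which does not depend on $\sigma$. Differentiating at zero gives $\mathbb E[R_s\mid S]=S$. Bayes' rule then gives

$$\mathbb E[R_s\mid\mu_t=x]=\mathbb E[S\mid\mu_t=x]=G_\sigma'(x).$$

All variables have exponential tails, so Assumption 1 holds. Each $F_m$ is a linear combination of $p_\sigma$ and $p_\sigma G_\sigma'$, and all derivatives of $G_\sigma$ are bounded. So Assumption A.1 holds.

*Point 2.* Let $\kappa$ be the slope. For small $v>0$, the shock has the distribution of $e^*+(1,\kappa)U$, where $U\sim\mathcal N(0,v)$ and $e^*$ is an independent centered normal vector. Replacing $(\mu,e)$ by $(\mu+U,e^*)$ leaves the data unchanged.

The new $F$ is the old one convolved with a normal density, so it satisfies Assumption A.1 on $\mathbb R$. Its coordinates are analytic. They are linearly independent because this convolution is injective. So Assumption 3 holds as well.

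*Point 3.* Let $g(x)=x+\frac1{10}\sin2\pi x$ on $I=(0,\frac32)$, and let $f(x)\propto\exp\{-1/(x(\frac32-x))\}$. Let $W$ be $\mu$ plus independent standard normal noise, with $\psi=(1,W,W^2)$. Let $e=(U,U)$, where $U=\pm\frac12$ with equal probability.

The same data arise from $\widetilde\mu=\mu+U$, $\widetilde e=0$ and $\widetilde g(x)=x-\frac1{10}\sin2\pi x$. Of the remaining assumptions, only Assumption 3 for the second structure needs an argument.

If it failed, then $f(z)p(z)+f(z-1)p(z-1)=0$ on a subinterval of $(0,\frac52)$ for some nonzero polynomial $p$. This is impossible where only one of the two densities is positive. On $(1,\frac32)$, the identity would extend to the whole interval by analyticity. Then $p$ would vanish to infinite order at $z=1$, which is also impossible. **Q.E.D.**

### C.3 Proof of Theorem 2

By joint normality, for real $z$,

$$\mathbb E\big[e^{i\xi\cdot\zeta+z(\zeta_W-i\xi\cdot\lambda)}\big]=\mathbb E\big[e^{i\xi\cdot\zeta}\big]\,\mathbb E\big[e^{z\zeta_W}\big].$$

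Differentiating at $z=0$ and using point 3 of Assumption 4 gives

$$\mathbb E\big[(W-i\xi\cdot\lambda)^m\,e^{i\xi\cdot Z}\big]=\chi(\xi)\Phi_m(\xi),\qquad m=0,1,2.\tag{9}$$

In particular, $M_0=\chi\Phi_0$ and $M_1=\chi(\Phi_1+i\xi\cdot\lambda\,\Phi_0)$. Cross-multiplying the two structures and cancelling $\chi\widetilde\chi$ yields

$$\Phi_1\widetilde\Phi_0-\Phi_0\widetilde\Phi_1=i\,\xi\cdot(\widetilde\lambda-\lambda)\,\Phi_0\widetilde\Phi_0.$$

Set $\xi=(-b\theta,b)$, with $\theta$ in an interval of common regular slopes on which both families are ordered. Multiply by $b/2\pi$ and apply Lemma B.1. The left side stays bounded. The right side is

$$ib\,(-\theta,1)\cdot(\widetilde\lambda-\lambda)\,\big[P(b)+O(b^{-1})\big],$$

where $P$ is a finite exponential sum whose top coefficient is nonzero. Since $P$ does not tend to zero, $(-\theta,1)\cdot(\widetilde\lambda-\lambda)=0$. This holds on an interval of slopes, so $\widetilde\lambda=\lambda$.

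The left side of (9) is now the same in both structures, so $\chi\Phi=\widetilde\chi\widetilde\Phi$. As in Section C.1, this gives $\Phi\times\widetilde\Phi\equiv0$. Lemma B.3 applies, and the zero means of the shocks give $\tau=0$ and $\chi=\widetilde\chi$. **Q.E.D.**

### C.4 Proof of Theorem 3

The hypotheses on $\Theta$ also hold on a slightly larger compact interval $\Theta^+$. Let $\widehat M$ be the sample analogue of $M$. Since $a_J\to0$, we have $b\to\infty$ and, eventually, $b\le J$.

Apply Hoeffding's inequality on a grid in $\Theta^+$ with spacing $J^{-2}$. The functions $\theta\mapsto\widehat M(-b\theta,b)$ and $\theta\mapsto M(-b\theta,b)$ have Lipschitz constants $O_P(b)$. Therefore

$$\sup_{\Theta^+}|\widehat M-M|=O_P\big(\sqrt{\log J/J}\big).$$

There is only one branch, so Lemma B.1 gives $|M_0(-b\theta,b)|\ge c\,\underline\chi(b)\,b^{-1/2}$ for some $c>0$. The ratio $\rho$ is bounded. Hence $\sup_{\Theta^+}|\widehat\rho-\rho|=O_P(a_J/b)$. Combining this with (3) gives, uniformly on $\Theta^+$,

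$$\operatorname{Re}\widehat\rho=H+O_P(a_J/b),\qquad b\operatorname{Im}\widehat\rho=\tfrac12kH''+\ell H'+O_P(a_J).$$

Central differences with step $b^{-1/2}$ have truncation error $O(1/b)$, and they multiply the error in $\operatorname{Re}\widehat\rho$ by at most $4b$. So $\widehat H^{(1)}-H'$ and $\widehat H^{(2)}-H''$ are $O_P(a_J)$ uniformly on $\Theta$.

Finally, $\det(H',H'')=k^{-3}(h_1'h_2''-h_2'h_1'')$ is bounded away from zero on $\Theta$. Solving (4) gives the claim. **Q.E.D.**

### C.5 Proof of Result 2

The map $p\mapsto\mathbb E[p(\cdot+\epsilon)]$ preserves the degree and leading coefficient of a polynomial. So there is a unique polynomial $P$ of degree $d$ with $\mathbb E[P(x+\epsilon)]=g(x)$. Taylor's formula gives the stated expression for $g$. Since $\mathbb E[Y-P(R)\mid\mu,W]=0$, the rank condition implies that step 1 recovers $P$.

Let $c_m$ be the cumulants of $\epsilon$. The recursion between moments and cumulants says that, for every polynomial $p$,

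$$\mathbb E[\epsilon\,p(\epsilon)]=\sum_{m\ge2}\frac{c_m}{(m-1)!}\,\mathbb E\big[p^{(m-1)}(\epsilon)\big].$$

Consequently,

$$\mathbb E\big[R(P(R)-Y)\mid\mu=x,W\big]=\mathbb E[\epsilon P(x+\epsilon)]-\mathbb E[\epsilon\eta]=\mathbb E[N(x+\epsilon)],$$

where

$$N=\sum_{m=2}^{d+1}\frac{c_m}{(m-1)!}P^{(m-1)}-\mathbb E[\epsilon\eta].$$

So step 2 recovers this $N$. It has the form (5), because $P^{(d)}$ is constant. The polynomials $P',\dots,P^{(d-1)}$ have degrees $d-1,\dots,1$, so (5) determines $c_2,\dots,c_d$. These determine the moments of $\epsilon$ through order $d$.

Every estimator is a rational function of finitely many teacher-level sample means, with denominators that are nonzero in the population. This remains true after substituting least-squares covariate coefficients, because the regressors and instruments are polynomial in them. The central limit theorem and the delta method give the remaining claims. **Q.E.D.**

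### C.6 Proof of Corollary 1

Theorem 1 identifies the characteristic function $\chi_t$ of each year's shocks, and each is nonzero on a dense set. Divide the characteristic function of $(Z_{j1},\dots,Z_{jT},D_j)$ by $\prod_t\chi_t(\xi_t)$. This gives the characteristic function of $\big((\mu_{jt},g(\mu_{jt}))_{t\le T},D_j\big)$ on a dense set. By continuity, it is determined everywhere. **Q.E.D.**
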